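# A One-Step Convergence Proof for Deep Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm SSGD-SCB of Zhu, Liang, Zhu, Li and Bi (2021) trains a non-convex reward model from bandit feedback by stage-wise noisy gradient descent. Their main result is that the parameters settle at a local minimizer and the actions approach its greedy policy. We give a short, self-contained proof. The potential we use is the objective evaluated after running gradient flow for a fixed time. Away from the local minimizers it decreases in expectation in every round, even at a saddle point, so no escape phase has to be analyzed. A counting argument then bounds the rate of mismatched actions, with an exponent at least as good as the original one. That rate needs a positive action gap, which the original proof also uses, and we show that the gap cannot be dispensed with.

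## Introduction

A *stochastic contextual bandit* (SCB) is played in rounds. In round $t$ a context $d_t$ is drawn independently from a distribution $\mathcal D$. The agent picks an action $a_t\in\{1,\dots,K\}$ and sees only that action's reward $r_{d_t,a_t}\in[0,1]$, whose law is determined by $(d_t,a_t)$. In a deep SCB, the mean rewards are modeled by a network $f(d;x)\in[0,1]^K$ with parameters $x\in\mathbb R^{n_x}$.

Zhu et al. (2021) analyze their algorithm for this problem in two steps. Their Theorem 1 captures the parameters near a local minimizer, and their Theorem 2 deduces convergence of the actions. Most of the work concerns saddle points. They run a second process on a quadratic approximation of the objective, keep the two processes close by martingale estimates, and join escape phases to descent steps at random times.

This machinery is needed because the objective $F$ can increase in expectation during one step from a saddle. We change the potential instead. Let $\Phi_b$ be the time-$b$ gradient flow of $F$, and put
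$$V=F\circ\Phi_b .$$
At a critical point, each Hessian eigenvalue $\lambda$ of $F$ becomes $\lambda e^{-2b\lambda}$ for $V$. For a large constant $b$, one negative eigenvalue outweighs all the positive ones, and a single noisy step lowers $V$ on average.

**Contributions.**

- We prove the parameter convergence theorem under the original assumptions, for the full range of hyper-parameters and with the same radius. The proof rests on two one-step inequalities, one for reaching a minimizer and one for staying there.
- We obtain the action convergence theorem by counting, with no logarithmic factor and with one of the three constraints on the exponent removed.
- We settle how the assumption of a unique best action must be read. Absence of ties gives convergence, but no polynomial rate. A positive gap, as used in the original proof, gives the rate.

**Related Work.** The strict saddle condition, the quadratic comparison and the plan of first reaching a minimizer and then staying near it are due to Ge et al. (2015). Jin et al. (2019) analyze escape by coupling two runs. Daneshmand et al. (2018) and Vlaski and Sayed (2019) work from a lower bound on the second moment of the noise in an unstable direction, as we do. The most direct earlier argument we know is that of Chen, Du and Tong (2020) for Langevin dynamics. Their Ornstein–Uhlenbeck calculation, like the calculation of Ge et al., contains the exponential amplification of negative curvature that we exploit. All these proofs follow the random trajectory through many steps near a saddle and control the error that accumulates. Here the amplification takes place inside a deterministic function.

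Closest in spirit is the work of Menz and Schlichting (2014), who modify a Morse function near its saddles to get a pointwise drift inequality for a diffusion. Pemantle (1990) and Benaïm (1999) build local Lyapunov functions from the flow and its invariant manifolds. Composing a test function with the dynamics is also standard in weak error analysis (Talay and Tubaro 1990). We have not seen $F\circ\Phi_b$ used for saddle escape. It is a single global formula and needs neither invariant manifolds nor isolated saddles.

Among recent results, the avoidance theorem of Qiu et al. (2026) requires the step-weighted noise series to converge, whereas here its variance is infinite. Ramaswamy and Solanki (2026) use a submartingale to leave a ball around a given saddle, and make a further assumption on the landscape beyond it.

Our other two ingredients are adaptations of classical ones: exponential drift (Hajek 1982) and the counting of visits in the analysis of UCB1 (Auer, Cesa-Bianchi and Fischer 2002).

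**Organization.** The next two sections recall the problem and the algorithm. The theoretical analysis section states the results and compares them with the original statements. Appendices A–C contain the complete proofs.

## The Problem Formulation

**Notation.** Norms are Euclidean or spectral. $\mathcal F_t$ is the history before round $t$, which determines the current parameter $x_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Constants in $O(\cdot)$ may depend on the instance and the hyper-parameters, but not on the round or the stage. "Large" always refers to a deterministic threshold.

**Definition 1 (Objective).** With $l_{d,a}(x;r)=(f_a(d;x)-r)^2$, let
$$F(x)=\mathbb E\sum_{a=1}^K l_{d,a}(x;r_{d,a}).$$
The set of local minimizers of $F$ is denoted by $X$.

**Definition 2 (Mismatching Rate).** For $z\in X$, let $a^z_d=\arg\max_a f_a(d;z)$. The mismatching rate after $T$ rounds is
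$$R_T=\min_{z\in X}\frac1T\sum_{t=1}^T\mathbf 1\big(a_t\ne a^z_{d_t}\big).$$

## The SSGD-SCB Method

The hyper-parameters satisfy
$$\upsilon\ge1,\qquad 0<\kappa<\upsilon,\qquad \omega>\kappa/2,\qquad 0<\beta<1/2,\qquad C\ge0,\qquad T_0,\eta_0,\mathcal N_0>0.$$
Stage $s$ has $T_s=T_0s^{2\upsilon}$ rounds, rounded up if necessary. Throughout, $s$ denotes the stage of round $t$, so that
$$t\sim \frac{T_0\,s^{2\upsilon+1}}{2\upsilon+1}.\tag{1}$$

**Action Selection.** The context is assigned to the cluster $c_t=\arg\max_a f_a(d_t;x_t)$. A counter $N_{t,a,c}$ records the earlier plays of action $a$ in cluster $c$. We start the counters at $1$; any positive value would do. Action $a$ has the index
$$U_{t,a}=f_a(d_t;x_t)+C\,\frac{\big(\sum_kN_{t,k,c_t}\big)^\beta}{\sqrt{N_{t,a,c_t}}},$$
whose second term we call the bonus.

The *leader* $\bar a_t=\arg\max_aU_{t,a}$ gets the weight $W_{t,\bar a_t}=U_{t,\bar a_t}$, and every other action gets $W_{t,a}=s^{-\omega}U_{t,a}$. Ties are broken by a fixed rule, and the weights are assumed not all to vanish. With $p_s=0.05s^{-\kappa/2}$, the action $a_t$ is drawn from
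$$\pi_t(a)=\frac{p_s}{K}+(1-p_s)\frac{W_{t,a}}{\sum_kW_{t,k}}.$$
In particular,
$$\pi_t(a)\ge \frac{s^{-\kappa/2}}{20K},\qquad 1-\pi_t(\bar a_t)\le p_s+(K-1)s^{-\omega}\le Ks^{-\kappa/2}.\tag{2}$$

**Backpropagation.** With $\eta_t=\eta_0s^{-\upsilon}$, the update is
$$x_{t+1}=x_t-\eta_tv_t,\qquad v_t=\frac{\nabla l_{d_t,a_t}(x_t;r_{d_t,a_t})}{\pi_t(a_t)}+\mathcal N_t,$$
where $\mathcal N_t$ is drawn independently and uniformly from the sphere of radius $\mathcal N_0s^{\kappa/2}$.

## Theoretical Analysis

Assumptions 1–4 below correspond to Assumptions 2–5 of Zhu et al.

**Assumption 1 (Strict Saddle).** $|F|\le B$, and $\nabla^2F$ is $\rho$-Lipschitz. There are $\alpha,\gamma,\epsilon,\delta>0$ such that each $x$ satisfies at least one of the following:

1. $\|\nabla F(x)\|\ge\epsilon$.
2. $\lambda_{\min}(\nabla^2F(x))\le-\gamma$.
3. $\|x-z\|\le\delta$ for some $z\in X$ such that $F$ is $\alpha$-strongly convex on the ball of radius $2\delta$ about $z$.

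Expanding $F(x+w)+F(x-w)-2F(x)$ for unit vectors $w$ gives $\|\nabla^2F\|\le L:=4B+\rho/3$, so smoothness need not be assumed separately. A local minimizer can satisfy only condition 3, and it must then be the center $z$. Hence every $z\in X$ has such a ball of strong convexity, and $X$ is countable.

**Assumption 2 (No Ties).** For every $z\in X$ and every context $d$, the difference $\Delta(d;z)$ between the two largest entries of $f(d;z)$ is positive.

**Assumption 3.** $\|\nabla_xf_a(d;x)\|\le\sqrt{M_f}$ for all $a,d,x$.

**Assumption 4.** $\|\nabla_xl_{d,a}(x;r)\|\le M$ for all $a,d,x,r$.

**SSGD-SCB for Non-Convex Objectives.** Set
$$\sigma_t=(20KM+\mathcal N_0)\,s^{\kappa/2},\qquad \tau_t=\eta_t\sigma_t^2=\Theta(s^{\kappa-\upsilon}).$$

**Theorem 1.** *Under Assumptions 1 and 4, $x_t$ converges almost surely to a point $x_\infty\in X$. For each stage $s'$, with probability $1-O(s'^{-\kappa})$, every round $t$ of every stage $s>s'$ satisfies*
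$$\|x_t-x_\infty\|^2\le\frac{10}{\alpha}\,\tau_t\log t .$$

**Remark 1.** Given $\zeta\in(0,1)$, take $s'$ large. The failure probability is then at most $\zeta$. The right side is at most $\delta$, and by (1) it is $O\big(s^{\kappa-\upsilon}\log\frac1{\eta_t\zeta}\big)$. This is Theorem 1 of Zhu et al.

For the actions, define
$$\Delta(z)=\operatorname*{ess\,inf}_{d\sim\mathcal D}\Delta(d;z),\qquad \Lambda_*=\min\Big(\frac\kappa2,\ (1-2\beta)(1+2\upsilon)\Big).$$

**Theorem 2.** *Let Assumptions 1–4 hold, and let $T$ be the number of rounds in the first $\mathcal S$ stages.*

*(a) $\mathbb E R_T\to0$ as $\mathcal S\to\infty$.*

*(b) Suppose $\Delta(z)>0$ for each $z\in X$. Then for every $\zeta\in(0,1)$ there is an event $\mathcal E$, independent of the choice of $\mathcal S$, with $\Pr(\mathcal E)\ge1-\zeta$ and*
$$\mathbb E[R_T\mid\mathcal E]=O(\mathcal S^{-\Lambda_*}).$$
*The constant may depend on $\zeta$.*

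*(c) If $\inf_{z\in X}\Delta(z)>0$, then $\mathbb ER_T=O(\mathcal S^{-\Lambda_*})$ without conditioning.*

*When $C=0$, the exponent in (b) and (c) may be taken to be $\kappa/2$.*

**Remark 2 (The exponent).** Theorem 2 of Zhu et al. asserts the bound $\tilde O(\mathcal S^{-\Lambda})$, which their proof interprets conditionally, as in (b). The printed $\Lambda$ is negative because of a sign error, so the printed bound is trivially true. The exponent reached in their proof, with stage lengths $T_0s^{2\upsilon}$, is
$$\Lambda=\min\big(\Lambda_*,\ \upsilon-\kappa-(1-2\beta)(1+2\upsilon)\big)\le\Lambda_* .$$
Thus (b) gives the intended bound. For their choice $\upsilon=1$, $\kappa=1/2$, $\beta=11/24$, both exponents equal $1/4$.

**Remark 3 (The gap).** The original proof takes the minimum gap over the sampled contexts and treats its positivity as a consequence of the no-ties assumption. That positivity is the hypothesis of (b). It does follow from Assumption 2 if the context set is finite, or if it is compact and $f$ is continuous in $d$. In general it does not follow, and the next result shows that no proof can reach the intended rate from Assumptions 1–4 alone. Margin conditions address the same obstacle in linear bandits (Goldenshluger and Zeevi 2013).

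**Proposition 1.** *There is an instance satisfying Assumptions 1–4, whose mean rewards are realized by the model, on which $\Pr\big(R_T\ge 1/(50\log T)\big)\to1$ for every admissible choice of hyper-parameters.*

## Conclusions and Future Work

Measuring progress by $F\circ\Phi_b$ lets one inequality cover both large gradients and saddle points. Convergence of SSGD-SCB then follows from a telescoping sum, Markov's inequality and a count of visits. Like the original theorems, ours concern sufficiently late stages, and we have not optimized how the threshold depends on $L/\gamma$ or on the dimension. Whether a potential of this kind can give sharp complexity bounds for second-order stationarity is left open.

## Appendix A. Detailed Proof of Theorem 1

Lemma 1 records what we need about the update, and Lemma 2 is a Taylor expansion of $V$. Lemmas 3 and 4 contain the two one-step inequalities.

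**Lemma 1.** *There is $\mu>0$ such that, for every round $t$ and unit vector $w$,*
$$\mathbb E_tv_t=\nabla F(x_t),\qquad\|v_t\|\le\sigma_t,\qquad\mathbb E_t\langle w,v_t\rangle^2\ge\mu\sigma_t^2 .$$

*Proof.* Averaging over $a_t$ cancels the denominator $\pi_t(a_t)$, and Assumption 4 permits differentiation under the expectation. This gives the mean. The norm bound follows from (2). Finally, $\mathcal N_t$ is centered and independent of the other summand, so $\mathbb E_t\langle w,v_t\rangle^2\ge\mathcal N_0^2s^\kappa/n_x$. ∎

Let $\Phi_u(x)$ be the solution at time $u$ of $\dot y=-\nabla F(y)$, $y(0)=x$. The vector field is $C^1$ and globally Lipschitz, so the flow exists for all times and is $C^1$.

**Lemma 2.** *Fix $b>0$ and let $V=F\circ\Phi_b$. There is a constant $C_b$ such that for all $x$ and $h$, with $g=\nabla F(x)$ and $H=\nabla^2F(x)$,*
$$\langle\nabla V(x),g\rangle\ge e^{-2Lb}\|g\|^2,\tag{3}$$
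$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+\tfrac12h^\top He^{-2bH}h+C_b(\|g\|+\|h\|)\|h\|^2.\tag{4}$$

*Proof.* The Jacobian $J_u(x)=D\Phi_u(x)$ solves
$$\dot J_u=-\nabla^2F(\Phi_u(x))\,J_u,\qquad J_0=I.\tag{5}$$
Its singular values therefore lie in $[e^{-Lb},e^{Lb}]$ for $0\le u\le b$. Differentiating $\Phi_{u+r}(x)=\Phi_u(\Phi_r(x))$ at $r=0$ gives $\nabla F(\Phi_u(x))=J_u(x)g$. By the chain rule,
$$\nabla V(x)=P(x)\nabla F(x),\qquad\text{where }P=J_b^\top J_b .$$
This proves (3).

The map $\Phi_u$ is $e^{Lb}$-Lipschitz, and the path from $x$ has speed $\|J_u(x)g\|\le e^{Lb}\|g\|$. So, uniformly in $x$, $h$ and $u\in[0,b]$,
$$\Phi_u(x+h)=\Phi_u(x)+O(\|h\|),\qquad\Phi_u(x)=x+O(\|g\|).$$
Since the Hessian is Lipschitz, the coefficient in (5) changes by $O(\|h\|)$ when $x$ is replaced by $x+h$, and it differs from the constant $-H$ by $O(\|g\|)$. Grönwall's inequality passes these bounds to the solutions: $J_b(x+h)=J_b(x)+O(\|h\|)$ and $J_b(x)=e^{-bH}+O(\|g\|)$. All these matrices are bounded, so
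$$P(x+h)=P(x)+O(\|h\|),\qquad P(x)=e^{-2bH}+O(\|g\|).$$
Together with $\nabla F(x+h)=g+Hh+O(\|h\|^2)$, this gives
$$\begin{aligned}\nabla V(x+h)-\nabla V(x)&=\big(P(x+h)-P(x)\big)g+P(x+h)\big(Hh+O(\|h\|^2)\big)\\&=e^{-2bH}Hh+O\big((\|g\|+\|h\|)\|h\|\big).\end{aligned}$$
Integrating along the segment from $x$ to $x+h$ proves (4). ∎

From now on, fix $b>0$ with $\mu\gamma e^{2b\gamma}\ge L+4$, and put $A=(L+4)e^{2Lb}/\alpha^2$.

**Lemma 3 (Descent).** *For all large $t$, if $\operatorname{dist}(x_t,X)^2>A\tau_t$, then*
$$\mathbb E_tV(x_{t+1})\le V(x_t)-\eta_t\tau_t .$$

*Proof.* Let $g$ and $H$ be the gradient and Hessian of $F$ at $x_t$, and drop the index $t$ from $\eta,\sigma,\tau,v$. Put
$$q=\frac{\mathbb E_t[v^\top He^{-2bH}v]}{\sigma^2},\qquad G=\frac{e^{-2Lb}\|g\|^2}{\tau}.$$
Apply Lemma 2 with $h=-\eta v$, for which $\mathbb E_th=-\eta g$ and $\|h\|^2\le\eta^2\sigma^2=\eta\tau$. We obtain
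$$\frac{\mathbb E_tV(x_{t+1})-V(x_t)}{\eta\tau}\le-G+\frac q2+C_b\|g\|+C_b\eta\sigma\le\frac{q-G}2+O(\tau+\eta\sigma),$$
where the second step uses $C_b\|g\|\le\frac12G+\frac12C_b^2e^{2Lb}\tau$. The error term tends to $0$, so it suffices to show that $q-G\le-4$.

Since $\lambda e^{-2b\lambda}\le\lambda$ for every real $\lambda$, all eigenvalues of $He^{-2bH}$ are at most $L$. Thus $q\le L$, and we are done if $G\ge L+4$.

Otherwise $\|g\|^2<\alpha^2A\tau$. For large $t$ this rules out condition 1 of Assumption 1. It also rules out condition 3, under which strong convexity would give $\operatorname{dist}(x_t,X)^2\le\|g\|^2/\alpha^2<A\tau$. So $H$ has a unit eigenvector $w$ with eigenvalue at most $-\gamma$. Expanding $v$ in an eigenbasis of $H$ gives
$$v^\top He^{-2bH}v\le L\|v\|^2-\gamma e^{2b\gamma}\langle w,v\rangle^2 .$$
By Lemma 1, $q\le L-\mu\gamma e^{2b\gamma}\le-4$. ∎

The next proof uses Hoeffding's lemma (Hoeffding 1963): if $|Y|\le y$, then $\mathbb Ee^{\lambda Y}\le\exp(\lambda\mathbb EY+\lambda^2y^2/2)$ for all real $\lambda$.

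**Lemma 4 (Capture).** *Let $m$ be large, condition on $\mathcal F_m$, and suppose that $\|x_m-z\|^2\le A\tau_m$ for some $z\in X$. Then, with probability at least $1-1/m$,*
$$\|x_t-z\|^2\le\frac{10}\alpha\,\tau_t\log t\qquad\text{for all }t\ge m .$$

*Proof.* Let $p=(\upsilon-\kappa)/(2\upsilon+1)\in(0,1)$. By (1), we can choose $c>0$ so that $\theta_t=ct^p$ satisfies $\theta_t\tau_t\to\alpha/3$. Put $k_t=\alpha\eta_t/2$. Since $\theta_{t+1}/\theta_t\le1+1/t$ and $t\eta_t\to\infty$, all large $t$ satisfy
$$\theta_{t+1}\tau_t\le\frac\alpha2,\qquad\theta_{t+1}\le(1+k_t)\theta_t,\qquad k_t\le\frac1e,\qquad\frac{3\log t}{\theta_t}\le\frac{10}\alpha\tau_t\log t\le\delta^2.\tag{6}$$
Let $D_t=\|x_t-z\|^2$ and $Z_t=e^{\theta_tD_t}$. By (6), it is enough to show that $Z_t\le t^3$ for all $t\ge m$ with the stated probability.

Suppose $Z_t\le t^3$, so that $D_t\le\delta^2$. The variable $Y=\langle x_t-z,v_t\rangle$ satisfies $|Y|\le\sigma_t\sqrt{D_t}$, and strong convexity gives $\mathbb E_tY\ge\alpha D_t$. Also $D_{t+1}\le D_t-2\eta_tY+\eta_t\tau_t$. Hoeffding's lemma and (6) yield
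$$\begin{aligned}\log\mathbb E_tZ_{t+1}&\le\theta_{t+1}\big(1-2\alpha\eta_t+2\theta_{t+1}\eta_t\tau_t\big)D_t+\theta_{t+1}\eta_t\tau_t\\&\le(1-2k_t)\theta_{t+1}D_t+k_t\\&\le(1-k_t)\theta_tD_t+k_t .\end{aligned}$$
By convexity of the exponential,
$$\mathbb E_tZ_{t+1}\le(1-k_t)Z_t+k_te\le Z_t+1.\tag{7}$$

Let $\nu$ be the first $t\ge m$ with $Z_t>t^3$. For large $m$ we have $Z_m\le e^{\alpha A/2}\le m$, so $\nu>m$. By (7),
$$t^3\Pr(\nu=t)\le\mathbb EZ_{\min(t,\nu)}\le Z_m+(t-m)\le t .$$
Therefore $\Pr(\nu<\infty)\le\sum_{t>m}t^{-2}\le1/m$. ∎

**Proof of Theorem 1.** We may assume that $s'$ is large. Let $m$ be the first round of stage $s'$ with $\operatorname{dist}(x_m,X)^2\le A\tau_m$, and set $m=\infty$ if there is none. Write $\eta,\tau$ for the values of $\eta_t,\tau_t$ in this stage. Sum Lemma 3 over the rounds of the stage that precede $m$. The sum telescopes and $|V|\le B$, so
$$2B\ge\sum_{t\text{ in stage }s'}\mathbb E\big[\mathbf 1(t<m)\big(V(x_t)-V(x_{t+1})\big)\big]\ge T_{s'}\,\eta\tau\,\Pr(m=\infty).$$
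Since $T_{s'}\eta\tau=\Theta(s'^{\kappa})$, we get $\Pr(m=\infty)=O(s'^{-\kappa})$.

Now apply Lemma 4 at each finite value of the stopping time $m$. By (1), this adds a failure probability of $O(s'^{-2\upsilon-1})$. Hence, with probability $1-O(s'^{-\kappa})$, the bound of Lemma 4 holds for some $z\in X$ in all rounds after stage $s'$. On this event $x_t\to z$. Letting $s'\to\infty$ shows that the limit exists and lies in $X$ almost surely. ∎

## Appendix B. Proof of Theorem 2

Fix $\Delta_0>0$ and write $a_t^\infty=a^{x_\infty}_{d_t}$. Call round $t$ *regular* if
$$a_t=\bar a_t,\qquad\sqrt{M_f}\,\|x_t-x_\infty\|\le\Delta_0/4,\qquad\Delta(d_t;x_\infty)\ge\Delta_0 .$$

Suppose that a regular round $t\le T$ has $a_t\ne a_t^\infty$. By Assumption 3,
$$f_{a_t^\infty}(d_t;x_t)-f_{a_t}(d_t;x_t)\ge\Delta_0/2 .$$
Since $a_t$ is nevertheless the leader, its bonus is at least $\Delta_0/2$. This forces
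$$N_{t,a_t,c_t}\le4C^2(T+K)^{2\beta}/\Delta_0^2 .$$
The round then increases this counter by one. There are $K^2$ counters, so on every sample path there are at most $4K^2C^2(T+K)^{2\beta}/\Delta_0^2$ regular mismatches.

In a round of stage $s$, the first condition of regularity fails with probability at most $Ks^{-\kappa/2}$, by (2). The second fails with probability $O(s^{-\kappa})$, by Theorem 1 with $s'=s-1$. Moreover, $T=\Theta(\mathcal S^{2\upsilon+1})$ and $T^{-1}\sum_{s\le\mathcal S}T_ss^{-\kappa/2}=O(\mathcal S^{-\kappa/2})$.

Let $Q_T$ be the fraction of rounds that are regular mismatches or violate one of the first two conditions. We have shown that
$$R_T\le Q_T+\frac1T\sum_{t\le T}\mathbf 1\big(\Delta(d_t;x_\infty)<\Delta_0\big),\qquad \mathbb EQ_T=O\big(\mathcal S^{-\kappa/2}+C^2\mathcal S^{-(1-2\beta)(1+2\upsilon)}\big),\tag{8}$$
with a constant depending on $\Delta_0$. Because $X$ is countable, any almost sure statement about the contexts that holds for each fixed $z\in X$ also holds for $z=x_\infty$.

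(a) By (8), the strong law of large numbers and bounded convergence,
$$\limsup_{\mathcal S\to\infty}\mathbb ER_T\le\mathbb E\big[\mathcal D\{d:\Delta(d;x_\infty)<\Delta_0\}\big].$$
By Assumption 2, the right side tends to $0$ as $\Delta_0\downarrow0$.

(b) Since $\Delta(x_\infty)>0$ almost surely, we can choose $\Delta_0$ so that $\mathcal E=\{\Delta(x_\infty)\ge\Delta_0\}$ has probability at least $1-\zeta$. On $\mathcal E$ the sum in (8) vanishes almost surely. Hence $\mathbb E[R_T\mid\mathcal E]\le\mathbb EQ_T/(1-\zeta)$.

(c) Take $\Delta_0=\inf_z\Delta(z)$, so that $\Pr(\mathcal E)=1$.

The statement for $C=0$ can be read from (8). ∎

## Appendix C. Proof of Proposition 1

This appendix is not used in the proofs of the theorems.

Take $K=2$ and $n_x=3$. A context is a pair $d=(i,u)$ with $i$ uniform on $\{1,2,3\}$. The variable $u\ne0$ is independent of $i$ and symmetric, with $\Pr(|u|\le h)=1/\log(1/h)$ for $0<h\le1/e$. Let
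$$f_1(d;x)=\tfrac12+\tfrac14\big(\sin x^{(i)}+u\big),\qquad f_2(d;x)=\tfrac12,\qquad r_{d,a}=f_a(d;0).$$
Then $F(x)=\frac1{48}\sum_i\sin^2x^{(i)}$. This function is smooth and periodic with nondegenerate critical points, so Assumption 1 holds. Assumptions 3 and 4 are immediate. At every local minimizer all three sines vanish, so the greedy action is $1$ for $u>0$ and $2$ for $u<0$. Thus Assumption 2 holds, and all minimizers have the same greedy policy.

In round $t$, the cluster $c$ is determined by the sign of $\sin x_t^{(i)}+u$. The leader is determined by the sign of $\sin x_t^{(i)}+u-w_c$, where $w_1,w_2$ depend only on the counters. These two numbers are fixed before $\mathcal N_{t-1}$ is drawn.

Each coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform on an interval. So, given everything before $\mathcal N_{t-1}$, each $x_t^{(i)}$ is uniform on an interval whose length lies in $[1/t,1]$ for large $t$. Within such an interval, the set $\{y:|\sin y-w|\le t^{-3}\}$ has length $O(t^{-3/2})$, uniformly in $w$. Hence, with conditional probability $1-O(t^{-1/2})\ge1/2$, none of the three sines is within $t^{-3}$ of $0$, $w_1$ or $w_2$.

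In that case, for each $i$, the leader is the same for all $|u|\le t^{-3}$. It therefore differs from the minimizers' greedy action on one half of this interval. The new context falls in that half with probability $1/(6\log t)$. As $K=2$, the leader is played with probability at least $1/2$. For large $t$ we conclude that
$$\Pr(\text{mismatch in round }t\mid\mathcal F_{t-1})\ge\frac1{24\log t}.$$

Over the even rounds, the mismatch indicators minus these conditional probabilities are martingale differences bounded by $1$. Their sum up to $T$ has variance at most $T$. By Chebyshev's inequality, with probability tending to $1$ the number of mismatches is at least
$$\frac{T/2-O(1)}{24\log T}-T^{2/3}\ge\frac{T}{50\log T}.\qquad∎$$
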